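# A short convergence proof for the inexact proximal Gauss-Newton method

Claude

*Autonomous unpublished manuscript*

**Abstract** The proximal Gauss-Newton method minimizes $\frac12\|F(x)\|^2+J(x)$, with $J$ convex, by linearizing $F$ at each iterate. Porta, Villa, Viola, and Zach proved that an inexact version converges locally in Hilbert spaces when $F'$ is Lipschitz continuous and injective with closed range at the minimizer, and the residual and the relative errors are small enough. We give a short, self-contained proof of their theorem. It uses the monotonicity of $\partial J$ once, and needs neither perturbation bounds for pseudoinverses nor estimates for proximal operators in a varying metric. The same argument removes the condition number from the hypotheses and from the rate. A scalar example shows that the resulting one-step estimate can hold with equality.

## 1 Introduction

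Let $X$ and $Y$ be Hilbert spaces. We are concerned with the regularized nonlinear least squares problem

$$\min_x\ \Phi(x):=\frac12\|F(x)\|^2+J(x), \tag{$\mathcal P$}$$

in which $F$ is a differentiable map from an open subset of $X$ to $Y$, and $J$ is a proper, lower semicontinuous, convex function. The proximal Gauss-Newton method of Salzo and Villa [8] is the iteration

$$x_{n+1}=\operatorname{prox}_J^{H(x_n)}\big(x_n-F'(x_n)^\dagger F(x_n)\big),\qquad H(x)=F'(x)^*F'(x). \tag{1}$$

Its local convergence was proved in [8] under generalized Lipschitz conditions, and by Bouza Allende and Gonçalves [1] under a majorant condition. Gonçalves and Menezes [3] allowed approximate projections when $J$ is an indicator function. Porta, Villa, Viola, and Zach [6] allowed errors in the whole step for a general $J$. Their result is Theorem 1 below.

The proofs in [1, 6, 8] share one plan. They write the minimizer $x_*$ as a proximal point in the metric $H(x_*)$ and compare it with the step from $x$, which is a proximal point in the metric $H(x)$. This takes four estimates: a Lipschitz bound for the proximal operator, a bound for its dependence on the metric, a perturbation bound for $F'(x)^\dagger-F'(x_*)^\dagger$, and a bound for $(H(x)-H(x_*))F'(x_*)^\dagger$.

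The aim of this note is to prove the theorem of [6], with all of its constants, without any of these estimates. We subtract the optimality conditions of $(\mathcal P)$ and of the linearized problem, and obtain a single inequality for the image of the new error under $F'(x)$. Under the same regularity assumptions, this also gives smaller constants, which do not involve the condition number of $F'(x_*)$.

The ingredients are classical. Subtracting two optimality conditions is how the change-of-metric estimate [8, Lemma 3] is itself proved. Comparing the step and the solution in one metric is the usual approach to proximal Newton methods; see Lee, Sun, and Saunders [4] and, in Hilbert spaces, Pötzl, Schiela, and Jaap [7, Corollary 1 and Theorem 1]. The convergence theorem in [7] requires an accuracy of the metric that $H(x)$ generally lacks when $F(x_*)\neq0$. The splitting of the error into a linearization term and a residual term appears, for $J=0$, in Dennis and Schnabel [2, Theorem 10.2.1]. Our contribution is to combine these ideas for $(\mathcal P)$ while estimating the linearization term in $Y$. One could instead apply [7, Corollary 1] to the same splitting, but that route needs an additional upper bound on $\|F'(x)\|$ and brings the condition number back.

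## 2 The algorithm and its convergence analysis

Throughout, $X\ne\{0\}$ and $Y$ are real Hilbert spaces, $\Omega\subseteq X$ is open and convex, and $B_r(x)$ is the open ball of radius $r$ centered at $x$. The assumptions are those of [6]:

$$\begin{cases}F\colon\Omega\to Y\text{ is Gâteaux differentiable},\\ J\colon X\to\mathbb R\cup\{+\infty\}\text{ is proper, lower semicontinuous, and convex},\end{cases}\tag{A1}$$

$$\begin{cases}x_*\in\Omega\cap\operatorname{dom}J\text{ is a local minimizer of }\Phi,\\ F'(x_*)\text{ is injective with closed range},\\ F'\text{ is Lipschitz continuous on }\Omega\text{ with constant }L.\end{cases}\tag{A2}$$

With $\dagger$ denoting the Moore-Penrose inverse, we set

$$\alpha=\|F(x_*)\|,\qquad\beta=\|F'(x_*)^\dagger\|,\qquad\kappa=\beta\|F'(x_*)\|.$$

If $L=0$, we read $1/(\beta L)$ as $+\infty$. The three textbook facts that we use are recalled in Section 4.

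**Definition 1** Let $x\in\Omega$ be such that $F'(x)$ is injective with closed range, and let $H(x)=F'(x)^*F'(x)$. The *exact step* from $x$ is

$$\bar G(x)=\operatorname{prox}_J^{H(x)}\big(x-F'(x)^\dagger F(x)\big),$$

where $\operatorname{prox}_J^H(z)$ is the unique minimizer of $u\mapsto J(u)+\frac12\langle u-z,H(u-z)\rangle$.

**Definition 2** ([6, Definition 2]) Let $\varepsilon=(\varepsilon_0,\varepsilon_1)$ with $\varepsilon_0,\varepsilon_1\ge0$. A point $z\in X$ is an *$\varepsilon$-approximate step* from $x$, written $z\approx_\varepsilon\bar G(x)$, if

$$\|z-\bar G(x)\|\le\varepsilon_1\|x-x_*\|^2+\varepsilon_0\|x-x_*\|.$$

We can now state the result to be proved.

**Theorem 1** ([6, Theorem 1]) *Assume* (A1)–(A2). *Let $\varepsilon_0\in[0,1[$ and $\varepsilon_1\ge0$, and suppose that*

$$h:=\frac{\big((1+\sqrt2)\kappa+1\big)\alpha\beta^2L}{1-\varepsilon_0}<1.$$

*Let $0<r<R:=(1-\sqrt h)/(\beta L)$ be such that $B_r(x_*)\subseteq\Omega$, put*

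$$q_0=\frac{\big((1+\sqrt2)\kappa+1\big)\alpha\beta^2L}{(1-\beta Lr)^2},\qquad q_1=\frac{\beta L\big(\beta Lr+2(1+\sqrt2)\alpha\beta^2L+\kappa\big)}{2(1-\beta Lr)^2},$$

*and suppose that*

$$r(q_1+\varepsilon_1)+q_0+\varepsilon_0<1. \tag{2}$$

*Then the iteration*

$$x_0\in B_r(x_*),\qquad x_{n+1}\approx_\varepsilon\bar G(x_n)$$

*is well defined, whichever approximate steps are chosen: for every $n$, the point $x_n$ lies in $B_r(x_*)$ and $F'(x_n)$ is injective with closed range. Moreover,*

$$\|x_{n+1}-x_*\|\le(q_1+\varepsilon_1)\|x_n-x_*\|^2+(q_0+\varepsilon_0)\|x_n-x_*\|, \tag{3}$$

*and, with $q=(q_1+\varepsilon_1)\|x_0-x_*\|+q_0+\varepsilon_0<1$,*

$$\|x_{n+1}-x_*\|\le q^{n+1}\|x_0-x_*\|. \tag{4}$$

The last bound is stated in [6] with $q^n$ in place of $q^{n+1}$, which is slightly weaker. Before proving the theorem, we estimate one exact step.

**Proposition 1** *Assume* (A1)–(A2). *Let $x\in\Omega$, suppose that $t=\|x-x_*\|$ satisfies $\beta Lt<1$, and put $b=\beta/(1-\beta Lt)$. Then $F'(x)$ is injective with closed range, and*

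$$\|\bar G(x)-x_*\|\le\frac{bL}{2}\,t^2+\alpha b^2L\,t. \tag{5}$$

*Proof* Write $A=F'(x)$. Since $F'(x_*)^\dagger F'(x_*)=I$, every $v\in X$ satisfies $\|v\|\le\beta\|F'(x_*)v\|\le\beta\|Av\|+\beta Lt\|v\|$, that is,

$$\|v\|\le b\|Av\|. \tag{6}$$

Hence $A$ is injective with closed range, and $p=\bar G(x)$ is defined. Set

$$d=p-x_*,\qquad w=F(x)+A(x_*-x)-F(x_*).$$

Then $F(x)+A(p-x)=F(x_*)+w+Ad$, and $\|w\|\le Lt^2/2$ by Taylor's formula (9).

The quadratic term in the definition of $p$ has gradient $A^*A\big(p-x+A^\dagger F(x)\big)=A^*\big(F(x)+A(p-x)\big)$ at $p$. The first order conditions (8) for $p$ and for $x_*$ are therefore

$$-A^*\big(F(x_*)+w+Ad\big)\in\partial J(p),\qquad-F'(x_*)^*F(x_*)\in\partial J(x_*).$$

By monotonicity of $\partial J$, the first subgradient minus the second has a nonnegative scalar product with $d$. Rearranging, and using (6) in the last step, we get

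$$\begin{aligned}\|Ad\|^2&\le-\langle w,Ad\rangle+\big\langle F(x_*),(F'(x_*)-A)d\big\rangle\\&\le\frac L2t^2\|Ad\|+\alpha Lt\|d\|\ \le\ \Big(\frac L2t^2+\alpha bLt\Big)\|Ad\|.\end{aligned}$$

Thus $\|Ad\|\le\frac L2t^2+\alpha bLt$, and (5) follows from $\|d\|\le b\|Ad\|$. □

*Proof (Theorem 1)* We have $\beta Lr<1$ because $r<R$, and $\kappa\ge\|F'(x_*)^\dagger F'(x_*)\|=1$. Consequently

$$\tilde q_0:=\frac{\alpha\beta^2L}{(1-\beta Lr)^2}\le q_0,\qquad\tilde q_1:=\frac{\beta L}{2(1-\beta Lr)}\le q_1. \tag{7}$$

Write $t_n=\|x_n-x_*\|$, and note that $q<1$ by (2). Suppose that $x_n$ is defined and $t_n\le t_0$, as is the case for $n=0$. Then $x_n\in B_r(x_*)$, and Proposition 1 applies with $b\le\beta/(1-\beta Lr)$. So $F'(x_n)$ is injective with closed range, and $\|\bar G(x_n)-x_*\|\le\tilde q_1t_n^2+\tilde q_0t_n$. By (7), Definition 2, and the triangle inequality,

$$t_{n+1}\le(q_1+\varepsilon_1)t_n^2+(q_0+\varepsilon_0)t_n\le q\,t_n\le t_0.$$

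By induction, the iteration is well defined and (3) and (4) hold for every $n$. □

This proof used $R$ only to ensure $\beta Lr<1$, and it used the values of $q_0$ and $q_1$ only through (7). It therefore also establishes the following stronger statement.

**Corollary 1** *Assume* (A1)–(A2) *and let $\varepsilon_0,\varepsilon_1\ge0$. Let $0<r<1/(\beta L)$ satisfy $B_r(x_*)\subseteq\Omega$ and*

$$r(\tilde q_1+\varepsilon_1)+\tilde q_0+\varepsilon_0<1,$$

*with $\tilde q_0,\tilde q_1$ as in* (7). *Then all conclusions of Theorem 1 hold with $\tilde q_0,\tilde q_1$ in place of $q_0,q_1$.*

Letting $r\to0$ shows that such a radius exists whenever $\alpha\beta^2L+\varepsilon_0<1$. For exact steps and $L>0$, put $u=\beta Lr\in\left]0,1\right[$. The displayed condition then reads $3u^2-5u+2-2\alpha\beta^2L>0$, that is,

$$r<\frac{5-\sqrt{1+24\alpha\beta^2L}}{6\beta L}.$$

When $\alpha=0$, this bound is $2/(3\beta L)$, the classical radius for Newton's method [9].

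## 3 An extremal example

We show that (5) is the best possible bound in terms of $\alpha$, $\beta$, $L$, and $t$. Fix $\alpha\ge0$ and $\beta,L>0$. On $\Omega=X=Y=\mathbb R$, take

$$F(x)=-\alpha+\frac x\beta-\frac L2x^2,\qquad J(x)=\frac{\alpha x}{\beta}.$$

Expanding the square gives

$$\Phi(x)=\frac{\alpha^2}2+\frac{\alpha L}2x^2+\frac12\Big(\frac x\beta-\frac L2x^2\Big)^2.$$

Hence $x_*=0$ is a global minimizer, and (A1)–(A2) hold with the prescribed $\alpha$, $\beta$, and $L$.

For $0<t<1/(\beta L)$ we have $F'(t)=1/\beta-Lt=1/b$ and $F(t)-F'(t)t=-\alpha+Lt^2/2$. The optimality condition for $p=\bar G(t)$ is

$$\frac1b\Big(-\alpha+\frac L2t^2+\frac pb\Big)+\frac\alpha\beta=0,\qquad\text{so that}\qquad p=-\frac{bL}2t^2-\alpha b^2Lt.$$

Thus (5) holds with equality.

Furthermore, $z=p-\varepsilon_1t^2-\varepsilon_0t$ is an $\varepsilon$-approximate step from $t$, and $|z|>(\alpha\beta^2L+\varepsilon_0)t$. If $\alpha\beta^2L+\varepsilon_0\ge1$, there are therefore points arbitrarily close to $x_*$ from which an admissible step increases the error. So the condition $\alpha\beta^2L+\varepsilon_0<1$ cannot be relaxed, in terms of these quantities, if every step is to reduce the error. The example concerns a single step, and we do not claim that the radius in Corollary 1 is the largest radius of convergence.

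## 4 Auxiliary results

For completeness, we recall the standard facts used above.

*Operators bounded from below.* A bounded linear operator $A\colon X\to Y$ is injective with closed range if and only if $\|v\|\le b\|Av\|$ for some $b>0$ and all $v\in X$. In that case $A^*A$ is invertible and $A^\dagger=(A^*A)^{-1}A^*$, so that $A^\dagger A=I$ and $A^*AA^\dagger=A^*$. Also, $A^*A$ induces an equivalent scalar product on $X$. Since a proper, lower semicontinuous, convex function on a Hilbert space has a unique proximal point at every point [5], the operator $\operatorname{prox}_J^{A^*A}$ is well defined.

*First order condition and monotonicity.* By definition, $\xi\in\partial J(u)$ means that $J(v)\ge J(u)+\langle\xi,v-u\rangle$ for all $v$. Adding two such inequalities gives $\langle\xi-\eta,u-v\rangle\ge0$ for $\xi\in\partial J(u)$ and $\eta\in\partial J(v)$, which is the monotonicity of $\partial J$. If $u\in\operatorname{dom}J$ is a local minimizer of $f+J$ and the real function $f$ is Gâteaux differentiable at $u$, then

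$$-\nabla f(u)\in\partial J(u). \tag{8}$$

Indeed, for $v\in\operatorname{dom}J$ and small $s>0$, minimality and the convexity of $J$ give

$$0\le f(u+s(v-u))-f(u)+s\big(J(v)-J(u)\big).$$

Dividing by $s$ and letting $s\to0$ yields (8).

*Taylor's formula.* Under (A1)–(A2), $F$ is continuously differentiable along segments in $\Omega$. Hence, for $x\in\Omega$,

$$\begin{aligned}\|F(x)+F'(x)(x_*-x)-F(x_*)\|&=\Big\|\int_0^1\big(F'(x)-F'(x+s(x_*-x))\big)(x_*-x)\,ds\Big\|\\&\le\frac L2\|x-x_*\|^2.\end{aligned} \tag{9}$$
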